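# Global minima of the Bethe free energy for expectation propagation in dynamic Bayesian networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Convergent versions of expectation propagation aim at a local minimum of a Bethe free energy. For switching linear dynamical systems we obtain the global minimum. With slices of fixed size, a forward-backward recursion approximates it to within $\epsilon$ per slice, at a cost nearly linear in the sequence length and polynomial in $1/\epsilon$ and a condition number. Without a bound on that number the problem is NP-hard. For almost every model the global minimizer is unique, is a fixed point of expectation propagation, and is reached at a geometric rate from any start. "Almost every" cannot be dropped: we construct a system with four slices that has no fixed point at all. For general dynamic Bayesian networks, we prove that stable fixed points are minima for every update order and every choice of step sizes.

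## 1 INTRODUCTION

Guarantees for expectation propagation (Minka, 2001) on non-convex problems are of two kinds. The first concerns double-loop algorithms, which decrease a Bethe free energy at every step. The second concerns the ordinary updates, and says that their stable fixed points are local minima. Heskes and Zoeter (2002) gave both for dynamic Bayesian networks, with switching linear dynamical systems as the main application. Double loops were developed further by Opper and Winther (2005) and Seeger and Nickisch (2011), and the stability theorem, without projection, by Heskes (2003) and Watanabe and Fukumizu (2011).

These guarantees are local. Weller and Jebara (2014) approximate the global minimum, but for binary models without projection, where a chain poses no difficulty. The projection makes the free energy non-convex even on a chain, and continuous variables make its domain unbounded. There is also a gap: a decreasing free energy that is bounded below need not lead to a stationary point.

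Section 2 writes the free energy in terms of moments. Section 3 replaces the local guarantee by a global one with a complexity bound, and extends the stability theorem to arbitrary sweeps. Section 4 shows that the gap is real, so that the exceptional set in our convergence result is unavoidable. Section 5 discusses limitations and general networks.

## 2 EXPECTATION PROPAGATION IN TERMS OF MOMENTS

### 2.1 MESSAGES AND FREE ENERGY

Take potentials $\psi_t(x_{t-1},x_t)$, $t=1,\dots,T$, with the evidence absorbed and no variable $x_0$. For $t<T$ the messages $\alpha_t,\beta_t$ are exponentials of affine functions of statistics $f(x_t)\in\mathbb R^d$, and $\alpha_0=\beta_T=1$. The beliefs are $q_t\propto\alpha_t\beta_t$ and $p_t\propto\alpha_{t-1}\psi_t\beta_t$. The forward update changes $\alpha_t$ so that $q_t$ has the moments of $p_t$. The backward update changes $\beta_t$ so that it has those of $p_{t+1}$. At a *fixed point* all beliefs are normalizable and
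$$\langle f(x_t)\rangle_{p_t}=\langle f(x_t)\rangle_{q_t}=\langle f(x_t)\rangle_{p_{t+1}}\equiv\mu_t .$$

Let $H(\mu_t)$ be the entropy of the member of the exponential family with moments $\mu_t$. Let $W_t(\mu_{t-1},\mu_t)$ be the minimum of $\int p\log(p/\psi_t)$ over distributions with the given moments. Computing $W_t$ is a convex program whose size does not depend on $T$. We call it a *two-slice problem*. The Bethe free energy, minimized over the two-slice beliefs, is
$$F(\mu)=\sum_{t=1}^T W_t(\mu_{t-1},\mu_t)+\sum_{t=1}^{T-1}H(\mu_t),\qquad F^*=\inf F .\tag{1}$$

We assume that the families of the $q_t$ and the $p_t$ have open parameter sets and nonsingular covariances. Their parameters then map diffeomorphically onto the interior of the set of realizable moments, and $W_t$ and $-H$ are the convex conjugates of the log normalizers (Wainwright and Jordan, 2008, Chapter 3). Their gradients are the canonical parameters and their Hessians the inverse covariances. In particular, the stationary points of $F$ are the fixed points.

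### 2.2 SWITCHING LINEAR DYNAMICAL SYSTEMS

Here $x_t=(s_t,z_t)$ with $s_t\in\{1,\dots,M\}$ and $z_t\in\mathbb R^N$, and
$$\psi_t=P(s_t|s_{t-1})\,\Phi(z_t;Az_{t-1}+b,Q)\,\Phi(y_t;Cz_t,R).$$
The function $\Phi$ is the Gaussian density, $P$ is positive, and the parameters may depend on $t$ and on the switches. The $q_t$ are conditional Gaussians, so $d=M(N+1)(N+2)/2-1$. The assumptions of Section 2.1 hold.

Call $n=(t,s_t)$, $t<T$, a *node* and $e=(t,s_{t-1},s_t)$ an *edge*. A component of mass $w$, mean $m$ and covariance $V$ has moment matrix and maximal entropy
$$X=w\begin{pmatrix}1&m^\top\\ m&V+mm^\top\end{pmatrix},\qquad h(X)=-w\log w+\frac w2\log\det(2\pi\mathrm e V).$$
The function $h$ is concave. Each edge carries the moment matrix $X_e$ of $v=(1,z_{t-1},z_t)$, and on it $-\log\psi_t=v^\top J_ev$ for a symmetric matrix $J_e$. At each node, the $(1,z_t)$ blocks of the entering edges and those of the leaving edges must have the same sum $X_n$.

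Let $\mathcal X$ be the set of positive semidefinite families $(X_e)$ with this property and mass one per slice. A family is *interior* if every $X_e\succ0$. Then $F(\mu)$ is the minimum of
$$\mathcal F(X)=\sum_e\left[\operatorname{tr}J_eX_e-h(X_e)\right]+\sum_nh(X_n)\tag{2}$$
over interior families with node matrices $\mu$.

Write $S_t=\langle|z_t|^2\rangle$ and $S=\sum_tS_t$. A *condition number* is any $\kappa\ge1$ such that
$$\|J_e\|\le\kappa\ \text{ for all }e,\qquad \sum_e\operatorname{tr}J_eX_e\ge S/\kappa-\kappa T\ \text{ on }\mathcal X.\tag{3}$$
Every switching linear dynamical system has one, because the innovations control the $S_t$ recursively. For fixed parameters, bounded observations and $\|A\|\le\rho<1$, it does not grow with $T$, since $|z'-Az|^2\ge(1-\rho)(|z'|^2-\rho|z|^2)$. The same holds for arbitrary $A$ if the matrices $C$ are injective.

A *tilt* $\xi$ multiplies $\psi_t$ by $\exp(-\xi_t^\top f(x_t))$ for $t<T$. This perturbs the likelihood and adds $\xi^\top\mu$ to $F$. The tilts that admit a condition number form an open convex set containing $0$. By a *model* we mean a system with such a tilt. "Almost every model" means every system with Lebesgue-almost every such tilt.

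## 3 OPTIMIZING THE FREE ENERGY GLOBALLY

In this section $K$ denotes constants of the form $c(M,N)\kappa^{O(1)}$.

### 3.1 THE FREE ENERGY AT THE BOUNDARY

A component can lose its mass and keep its second moment, by spreading out to infinity. We set $h=0$ on matrices of mass zero, and $\mathcal F=\infty$ if an edge of positive mass is singular.

*The level sets of $\mathcal F$ on $\mathcal X$ are compact, its minimum is $F^*$, and*
$$\mathcal F\ge S/(2\kappa)-KT,\qquad F^*\le KT.\tag{4}$$

**Proof.** Let $V_e'$ be the covariance of the later variable $z_t$ on edge $e$. A covariance determinant is at most the product of those of its diagonal blocks. Also, $V_n$ dominates the average covariance of its components. Concavity of $\log\det$ therefore gives, with sums over the edges leaving $n$,
$$h(X_n)-\sum_eh(X_e)\ \ge\ -w_n\log M-\sum_e\frac{w_e}2\log\det(2\pi\mathrm eV_e')\ \ge\ -w_n\log M-\frac{Nw_n}2\log\frac{2\pi\mathrm eS_t}{w_n}.\tag{5}$$
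The same holds for the first slice, with $h(X_n)=0$ and $w_n=1$. Summing and using (3) gives the first bound in (4), so level sets are bounded. Independent uniform switches and standard Gaussians give the second bound.

Take a convergent sequence in a level set. By (5), each $w_e\log\det V_e'$ stays bounded below. A node of positive limiting mass therefore has a nonsingular limit, where $h$ is continuous. At a node of vanishing mass, the left side of (5) has lower limit at least $0$, which is its value at the limit. On the remaining edges $h$ is upper semicontinuous. Hence level sets are closed.

Finally, let $\mathcal F(X)$ be finite and $X^0$ interior. Along $(1-\epsilon)X+\epsilon X^0$ the terms of positive mass are smooth and the others are $O(\epsilon\log\frac1\epsilon)$. So the boundary does not lower the infimum. ∎

### 3.2 A FORWARD-BACKWARD RECURSION

As in Weller and Jebara (2014), we restrict the moments to a finite mesh. The sum (1) can then be minimized exactly by Viterbi's recursion
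$$U_1(\mu')=W_1(\mu'),\qquad U_t(\mu')=\min_{\mu}\left[U_{t-1}(\mu)+H(\mu)+W_t(\mu,\mu')\right],$$
followed by a backward pass that reads off the minimizers. The difficulty is the choice of mesh, since we have no bounds on the gradient of $F$ near its infimum.

*For every model and $0<\epsilon\le\frac12$, this recursion returns $\mu$ with*
$$F(\mu)\le F^*+\epsilon T\tag{6}$$
*after solving at most $c(M,N)\,T\log^2(2T)\,(\kappa/\epsilon)^{O(d)}$ two-slice problems, each to accuracy $\epsilon/4$.*

**Proof.** Fix $0<\delta<1/4$ and an interior $X$ with $\mathcal F(X)\le F^*+\delta T$. Let $r_t$ be the power of two in $[1+S_t,2+2S_t)$. By (4), $\sum_tr_t\le KT$.

*The mesh.* Put $L=\lceil2M(N+1)/\delta^3\rceil$. For each power of two $1\le r\le KT$, include all tuples of $M$ positive definite moment matrices of $(1,z/\sqrt r)$ with entries in $\mathbb Z/L$, total mass one and total trace at most $2N+2$. There are at most $K\delta^{-3d}\log(2T)$ mesh points.

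*Smoothing.* For $t<T$, add $\delta r_tI$ to the covariance of $z_t$ in every component. This preserves the constraints and raises the linear part of (2) by at most $K\delta T$. The entropy of a node rises by $\frac12w_n\chi(V_n)$, where
$$\chi(V)=\log\det(I+\delta r_tV^{-1})=\int_0^{\delta r_t}\operatorname{tr}(V+uI)^{-1}du$$
is convex and decreasing.

The entropy of an entering edge rises by at least $\frac12w_e\chi(V_e')$. Indeed, the noise on $z_{t-1}$ only increases the determinant, and the covariance of $z_t$ given $z_{t-1}$ is at most $V_e'$. Since $V_n\succeq\sum_e(w_e/w_n)V_e'$, the entering edges together gain at least as much as the node.

The new node moments $\mu$ thus satisfy $F(\mu)\le F^*+K\delta T$. In the variable $z_t/\sqrt{r_t}$ they have covariances at least $\delta I$ and total trace at most $N+2$.

*Rounding.* In that variable, round the entries of $(1-\delta^3)X_n+\delta^3I/M$ up or down to $\mathbb Z/L$, keeping total mass one. The result is a mesh point $\hat\mu_t=(1-\delta^3)\mu_t+\delta^3\nu_t$, where the matrices of $\nu_t$ lie between $I/(2M)$ and $2I/M$.

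Product distributions show that $\sum_tW_t(\nu)\le KT$. By (4), $\sum_tW_t(\mu)=F(\mu)-\sum_tH(\mu_t)\ge-KT$. By convexity, rounding raises $\sum_tW_t$ by at most $K\delta^3T$.

For the entropies, rescaling shifts $H(\mu_t)$ and $H(\hat\mu_t)$ equally, so we may work in the rescaled variable.

- If $w_n\ge\delta$, then $|m_n|^2\le K/\delta$ and $\|w_nX_n^{-1}\|\le1+(1+|m_n|^2)/\delta\le K\delta^{-2}$. The gradient of $h$ is $\frac12w_nX_n^{-1}$ plus a term $O(\log\frac1\delta)$ in the mass entry. Concavity gives $h(\hat X_n)-h(X_n)\le K\delta$.
- If $w_n<\delta$, then $\hat w_n\le3\delta$ and $h(\hat X_n)\le K\delta\log\frac1\delta$. Moreover $V_n\succeq\delta I$ gives $h(X_n)\ge-K\delta\log\frac1\delta$.

Hence $F(\hat\mu)\le F^*+KT\delta\log\frac1\delta$. Taking $\delta=(\epsilon/K)^2$, with $K$ enlarged, makes this error at most $\epsilon T/2$. The inexact two-slice values add at most $\epsilon T/2$. The recursion solves one problem per slice and pair of mesh points. ∎

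### 3.3 THE ROLE OF THE CONDITION NUMBER

The dependence on $\kappa$ cannot be made polylogarithmic unless P = NP. We adapt the subset-sum construction that Lerner and Parr (2001) used for exact inference.

*With parameters given in binary, approximating $F^*$ to within $T$ is NP-hard, already for $M=2$ and $N=1$.*

**Proof.** Given integers $a_t$, it is NP-hard to decide whether $\sum_ts_ta_t=0$ for some signs $s_t$. Take fair independent signs, $z_0=0$, $z_t=z_{t-1}+s_ta_t+\text{noise}$, and one observation $y_T=z_T+\text{noise}=0$. All noise variances are $\sigma^2$.

For an edge $e$, let $n$ be the node it leaves, $V_e^-$ its variance of $z_{t-1}$, and $\sigma^2\rho_e$ its mean squared innovation. Then $\mathcal F-\log(\sigma\sqrt{2\pi})$ equals
$$\sum_ew_e\log\frac{2w_e}{w_n}+\sum_ew_e\mathrm{KL}_e+\frac12\sum_ew_e\log\frac{V_n}{V_e^-}+\frac{\langle z_T^2\rangle}{2\sigma^2},$$
where first-slice edges have $w_n=1$ and no third term. Here $\mathrm{KL}_e\ge\frac12(\rho_e-1-\log\rho_e)$ is the mean divergence from the transition density. All four terms are nonnegative. If suitable signs exist, the prior dynamics along them give a value below $2T$.

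Conversely, suppose an interior family has value at most $5T$. Draw a path from the Markov chain with pair marginals $w_e$. Sum the nonnegative quantities $\rho_e$, $1/w_e$ and $\log(w_nV_n/w_eV_e^-)$ along it, and add $\langle z_T^2|e\rangle/\sigma^2$ for its last edge. The expectation is at most $B=50T$, so on some path every one of these quantities is at most $B$.

Going backward along that path, the standard deviation of $z$ starts below $\sigma\sqrt B$. It grows by at most $\sigma\sqrt B$ across an edge, and by a factor at most $\mathrm e^{B/2}\sqrt B$ across a node. It therefore stays below $\sigma\mathrm e^{O(T^2)}$. Edge means lie within $\sqrt{BV_n}$ of adjacent node means. The mean innovations and the final mean are at most $\sigma\sqrt B$ in absolute value. Thus $|\sum_ts_ta_t|\le\sigma\mathrm e^{O(T^2)}$, which is below $1$ for $\sigma=2^{-cT^2}$ with $c$ large. ∎

### 3.4 CONVERGENCE TO THE GLOBAL MINIMUM

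The bound (6) holds whether or not the infimum is attained. To obtain a fixed point we must exclude the boundary.

*For almost every model, $F$ has a unique global minimizer. It is a fixed point of expectation propagation and has a positive definite Hessian. For $N=1$, every model has a global minimizer.*

**Proof.** Let $X$ minimize $\mathcal F$ on $\mathcal X$, let $\mathcal Z$ be its set of nodes of mass zero, and let $X^0$ be interior.

*Empty nodes.* Suppose that $X_n=0$ for all $n\in\mathcal Z$ and that some edge has mass zero. Passing to $(1-\epsilon)X+\epsilon X^0$ changes $\mathcal F$ by at most
$$\Big(\sum_{n\in\mathcal Z}w_n^0-\sum_{e:\,w_e=0}w_e^0\Big)\,\epsilon\log\tfrac1\epsilon+O(\epsilon).$$
The edges entering $\mathcal Z$ cancel the first sum. At least one further edge has mass zero: if $\mathcal Z\neq\emptyset$, take one leaving its latest node. So the change is negative for small $\epsilon$, a contradiction. In particular, $\mathcal Z=\emptyset$ implies that $X$ is interior. This is the infinite-slope argument familiar from discrete models (Yedidia et al., 2005).

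*The case $N=1$.* If $n\in\mathcal Z$, mix in standard Gaussians along a single path that visits $n$ and otherwise only nodes of positive mass. Up to $O(\epsilon)$, node $n$ costs at most $(1+N/2)\epsilon\log\frac1\epsilon$, while its two edges gain at least $2\epsilon\log\frac1\epsilon$. Other edges of mass zero only help. For $N=1$ this forces $\mathcal Z=\emptyset$.

*Escaping second moments.* It remains to treat a node $n_0\in\mathcal Z$ with $X_{n_0}\ne0$. Write $B_e,B_n$ for the second-moment blocks. We construct a direction $D$ that preserves the constraints and changes only first moments, by vectors $u_e\in\operatorname{range}B_e$.

Choose $u_{n_0}\ne0$ in the range of $B_{n_0}$, and $u_n=0$ at the other nodes of that slice. Given $u_n=B_ng_n$, put $u_e=B_e(g_n,0)$ on the edges leaving $n$. Their first halves sum to $u_n$. At each next node $n'$, the second halves sum to a vector $u_{n'}$ in the range of $B_{n'}$. Continue forward, and do the same backward.

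Consider
$$Y^\pm=(1-\epsilon)X+\epsilon X^0\pm c\sqrt\epsilon\,D.$$
On an edge of mass zero, $u_e\in\operatorname{range}B_e$ and a Schur complement show that $Y_e^\pm\succeq\frac\epsilon2X_e^0$, for a small $c>0$ independent of $\epsilon\le\frac12$. Thus $Y^\pm$ is interior for small $\epsilon$. The edges and nodes that had mass zero now have entropy $O(\epsilon\log\frac1\epsilon)$. All other terms are smooth at $X$, so
$$\mathcal F(Y^\pm)=\mathcal F(X)\pm c\sqrt\epsilon\,\Big(\ell+\sum_{n\in\mathcal Z}\zeta_n^\top u_n\Big)+O(\epsilon\log\tfrac1\epsilon).\tag{7}$$
Here $\zeta_n$ is the coefficient of $z$ in the tilt at node $n$, and $\ell$ does not depend on $\zeta_{\mathcal Z}$. Minimality forces the bracket to vanish.

Now fix a nonempty $\mathcal Z$ and all tilt coefficients except $\zeta_{\mathcal Z}$. On the face where the nodes of $\mathcal Z$ have mass zero, their first moments vanish, so $\mathcal F$ is independent of $\zeta_{\mathcal Z}$. Choose one minimizer $X$ on this face. Whenever $\mathcal Z$ is maximal among the zero sets of global minimizers, this $X$ is a global minimizer with zero set exactly $\mathcal Z$. By (7), $\zeta_{\mathcal Z}$ then lies on a fixed hyperplane.

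The exceptional set is Borel, because minima over faces are concave in $\xi$. By Fubini's theorem and a finite union over $\mathcal Z$, it is null. For all other tilts, every minimizer is interior and hence a fixed point.

*Uniqueness.* The function $F^*(\xi)$ is concave, and each minimizer $\mu$ is a supergradient of it. The minimizer is thus unique wherever $F^*$ is differentiable, which is almost everywhere. Sard's theorem, applied to the gradient of the untilted $F$, makes the Hessian nonsingular for almost every $\xi$. ∎

An outer step of the double-loop algorithm replaces $\sum_tH$ by its tangent at the current point and minimizes the resulting convex upper bound. This step is well defined. Written in terms of $X$, the bound is lower semicontinuous, has bounded level sets by (4), and has an interior minimizer by the infinite-slope argument.

We interleave these steps with the recursions of Section 3.2 for $\epsilon=\frac12,\frac14,\dots$. Each iteration performs one outer step and solves one two-slice problem. When a recursion finishes, its output replaces the current point if it has lower free energy.

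*From any starting point, the free energy decreases to $F^*$, for every model. For almost every model, the moments and messages converge geometrically to the global minimizer.*

**Proof.** The first claim follows from (6). For the second, compactness shows that the level sets $\{F\le F^*+\delta\}$ shrink to the unique minimizer as $\delta\to0$. The iterates enter each of them after finitely many iterations and stay there.

The bound is smooth and has the same value and gradient as $F$ at the current point $\mu$. On a small enough level set, comparison with a gradient step therefore gives
$$F(\mu^{\rm new})\le F(\mu)-c|\nabla F(\mu)|^2\le F(\mu)-c'(F(\mu)-F^*),$$
where the last inequality uses the positive definite Hessian. That Hessian also bounds the squared distance to the minimizer by a multiple of $F-F^*$. The messages are smooth functions of $\mu$. ∎

### 3.5 STABILITY UNDER ARBITRARY SWEEPS

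We return to the general networks of Section 2.1. A *sweep* updates each message once, in any order, with simultaneous updates allowed. Message $m$ has its own step size $\epsilon_m>0$. This covers the undamped forward-backward algorithm. It also covers damping of moments instead of canonical parameters, which has the same linearization.

*At a fixed point, the number of non-positive eigenvalues of $\nabla^2F$ is at most the number of eigenvalues of the sweep's Jacobian in $[1,\infty)$. In particular, a fixed point that is linearly stable under some sweep is a strict local minimum.*

The sketch in Heskes and Zoeter (2002) treats parallel updates with a common small step. It relies on descent-ascent being unstable when the Hessian in the descent variable is not positive definite. That fails for $-\gamma^2/2+2\gamma\delta-\delta^2$, whose flow has trace $-1$ and determinant $2$. We use a deformation argument instead, in the spirit of Watanabe and Fukumizu (2011).

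**Proof.** Choose statistics with covariance $I$ under each $q_t$, and put $\bar d=d(T-1)$. Let $\mathcal C$ be the block-diagonal covariance of the statistics under the $p_t$, and let $E$ copy $\mu_t$ to its two potentials. Then $\nabla^2F=E^\top\mathcal C^{-1}E-I$. This matrix and $\Omega=EE^\top-\mathcal C$ have the same number of positive eigenvalues, since they are the two Schur complements of
$$\begin{pmatrix}-\mathcal C&E\\E^\top&-I\end{pmatrix}.$$

Let $\alpha_t,\beta_t$ now denote deviations of the canonical parameters. The linearized undamped updates are
$$\tilde\alpha_t=\Gamma_t\alpha_{t-1}+\Delta_t\beta_t,\qquad\tilde\beta_t=\Gamma_{t+1}^\top\beta_{t+1}+\Delta_t'\alpha_t .$$
Here $\Gamma_t$ is the cross-covariance under $p_t$, while $I+\Delta_t$ and $I+\Delta_t'$ are the covariances of $f(x_t)$ under $p_t$ and $p_{t+1}$. The eigenvectors of the sweep for an eigenvalue $\lambda\ge1$ are the nonzero solutions of
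$$\alpha_t-a_t\Gamma_t\alpha_{t-1}-b_t\Delta_t\beta_t=0,\qquad\beta_t-a_t'\Gamma_{t+1}^\top\beta_{t+1}-b_t'\Delta_t'\alpha_t=0.\tag{8}$$
In the equation for message $m$, each scalar weight is $\epsilon_m/(\lambda-1+\epsilon_m)$, times $\lambda$ if the input is updated before $m$.

Multiply both equations at time $t$ by $r_t$, where $r_1=1$ and $r_t=r_{t-1}a'_{t-1}/a_t$. Place the first in row $\beta_t$ and the second in row $\alpha_t$. The resulting matrix $\Omega(\lambda)$ is symmetric and continuous in $\lambda$, and $\Omega(1)=\Omega$.

As $\lambda\to\infty$, the system (8) becomes unit triangular in the update order. For large $\lambda$ it therefore stays nonsingular while we scale all $\Delta_t,\Delta_t'$ down to zero. At zero the $\alpha\alpha$ and $\beta\beta$ blocks vanish, so $\Omega(\lambda)$ has exactly $\bar d$ positive eigenvalues for large $\lambda$. As $\lambda$ decreases to $1$, this number can drop only at an eigenvalue of the sweep, and by at most its multiplicity. ∎

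## 4 A SYSTEM WITHOUT FIXED POINTS

Minka (2001) infers the existence of a fixed point from a lower bound on the free energy, and convergence of a double loop to a local minimum presupposes one. Despite (4), there need not be any.

*There is a switching linear dynamical system with $T=4$, $M=N=5$ and positive transition probabilities for which expectation propagation has no fixed point.*

The idea is that five states pass excess variance, each in a different direction, to one rare state. Collapsing their thin components into one Gaussian adds so much entropy that the rare state can keep no mass.

All observations are $0$, and they are pure noise unless specified. Let $\mathbf e_1,\dots,\mathbf e_5$ be the unit vectors.

- The switch $s_1$ selects a fair sign, and $z_2\sim\Phi(\pm\sqrt2\,\mathbf e_1,I)$. The switch $s_2=i$ is uniform and independent. Write $x$ for the first coordinate of $z_2$.
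- In four *ordinary* states of $s_3$, we have $z_3\sim\Phi(x\mathbf e_1,I/4)$ and $y_3\sim\Phi(z_{3,1}\mathbf e_1,I/4)$. In the fifth, *rare* state, $z_3\sim\Phi(x\mathbf e_i/3,I)$. The law of $s_3$ does not depend on $i$.
- The switch $s_4=j$ is uniform. After an ordinary state $z_4$ is standard Gaussian, and after the rare state $z_4\sim\Phi(z_3,I/2)$. Finally $y_4\sim\Phi((I-\mathbf e_j\mathbf e_j^\top)z_4,I/2)$.

We show that there is no fixed point when the rare state has small enough probability.

**Proof.** At a fixed point $\alpha_1\propto\psi_1$, and $\beta_3$ is constant on the ordinary states, because no projection is needed there.

The last four coordinates of $z_2$ drop out. Under $p_2$ their law given $(i,x)$ is linear Gaussian, and moment matching preserves that law. So $\alpha_2$ is standard Gaussian in them, and then $\beta_2$ does not depend on them.

Write $\alpha_i(x),\beta_i(x)$ for the messages at $t=2$, and $\alpha(z),\beta(z)$ for those in the rare state. Put
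$$\varphi(x)=\mathrm e^{-x^2/2}\cosh(\sqrt2x),\qquad L_j(z)=\exp\Big(-\tfrac12\sum_{l\ne j}z_l^2\Big),\qquad\Phi_i=\Phi(z;x\mathbf e_i/3,I).$$
Let $\doteq$ denote equality of moments of orders $0,1,2$. After rescaling the messages, the fixed-point equations give
$$\varphi\beta_i\doteq\alpha_i\beta_i\doteq\alpha_i\Big[\mathrm e^{-x^2}+\eta\!\int\!\Phi_i\beta\,dz\Big],\qquad\eta\beta\sum_i\!\int\!\alpha_i\Phi_i\,dx\doteq\alpha\beta\doteq\alpha\sum_jL_j,\tag{9}$$
where $\eta$ is proportional to the prior odds of the rare state. Suppose that solutions exist along a sequence $\eta\to0$. From here on, $K$ denotes constants independent of $\eta$.

Let $Z_i=\int\alpha_i\beta_i$, $Z=\sum_iZ_i$ and $g_i=\int\alpha_i\mathrm e^{-x^2}$. Define $w$ by $wZ=\int\alpha\beta$, so that $\sum_ig_i=(1-w)Z$. Let "in" and "out" denote the distributions proportional to $\alpha_i\Phi_i\beta$ on $(i,x,z)$ and to $\alpha L_j$ on $(j,z)$. Both give $z$ the same covariance $V$.

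*Step 1: the forward messages.* Dropping the index $i$, write $\varphi\beta_i\propto\exp(-x^2/2u+\theta x/\sqrt2u)\cosh(\sqrt2x)$ with $u>0$. This mixture has mean and variance
$$m=\theta/\sqrt2+\sqrt2\,u\tanh\theta,\qquad v=u+2u^2\operatorname{sech}^2\theta.$$
Projection and division give $\log\alpha_i=c+lx-\frac12(1-k)x^2$, with
$$k=\frac1u-\frac1v=\frac{2\operatorname{sech}^2\theta}{1+2u\operatorname{sech}^2\theta},\qquad l=\sqrt2\tanh\theta-km=\frac{\sqrt2u}v\tanh\theta-\frac{k\theta}{\sqrt2},$$
$$\mathrm e^c=\sqrt{u/v}\,\cosh\theta\,\exp\big(u\operatorname{sech}^2\theta-\theta\tanh\theta+km^2/2\big).$$
Since $\frac12\le\mathrm e^{-\theta\tanh\theta}\cosh\theta\le1$, we obtain
$$0<k<2,\qquad|l|\le3\min(1,|\theta|),\qquad\tfrac12\le\mathrm e^c\le\mathrm e^{v+m^2}.\tag{10}$$
The ordinary branch $\alpha_i\mathrm e^{-x^2}$ has precision $3-k_i\in(1,3)$. Hence $g_i$ is within a factor $K$ of $\mathrm e^{c_i}$.

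*Step 2: normalizability.* Let $\Lambda_\alpha,\Lambda_\beta$ be the precisions of $\alpha,\beta$, with sum $V^{-1}$. Each form $(1-k_i)x^2+|z-x\mathbf e_i/3|^2+z^\top\Lambda_\beta z$ is positive definite. Setting $z=0$ gives
$$k_i<10/9.\tag{11}$$
Eliminating $x$ gives $I+\Lambda_\beta\succeq\mathbf e_i\mathbf e_i^\top/10$, and averaging over $i$ gives $I+\Lambda_\beta\succeq I/50$. Likewise $I+\Lambda_\alpha\succ\mathbf e_j\mathbf e_j^\top$ for all $j$, so $I+\Lambda_\alpha\succeq I/5$.

Every outgoing component has covariance at least $(I+\Lambda_\alpha)^{-1}$. The same bound holds for $V$, whence $\Lambda_\beta\preceq I$. The covariance $\Sigma=(I+\Lambda_\beta)^{-1}$ of $z$ given $(i,x)$ therefore satisfies
$$I/2\preceq\Sigma\preceq50I,\qquad V\succeq\Sigma.\tag{12}$$

*Step 3: second moments.* A Gaussian density $p$ on $\mathbb R^r$ satisfies $\langle y\cdot\nabla\log p\rangle=-r$. Add these identities for the components of "in" and "out", and subtract the one for $\alpha\beta$. The terms in $\alpha$ and $\beta$ are quadratic and cancel by (9). We are left with
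$$U\equiv\langle|z-x\mathbf e_i/3|^2\rangle_{\rm in}-2\langle\log L_j\rangle_{\rm out}=6+\langle x(\log\alpha_i)'\rangle_{\rm in}.\tag{13}$$
The same identity at $t=2$ gives
$$\int\alpha_i\beta_i\,x(\log\alpha_i)'=\int\varphi\beta_i\,x(\log\varphi)'\le\int\varphi\beta_i\,(1-x^2/2),\qquad\int\alpha_i\mathrm e^{-x^2}x(\log\alpha_i)'\ge-g_i .$$
Split the first integral into its two branches by (9), and sum over $i$. This yields
$$\sum_i\frac{Z_i}{2Z}(v_i+m_i^2)+wU\le7.\tag{14}$$
In particular $\langle x^2\rangle_{\rm in}$ and $\langle|z|^2\rangle_{\rm in}$ are at most $K/w$.

*Step 4: the mass of the rare state.* The log mass of an unnormalized density equals its expected logarithm plus the entropy of its normalization. Combine these identities with the same signs as before, and use (13):
$$\log(wZ)=\log\eta+\langle c_i+\tfrac12l_ix\rangle_{\rm in}+H_{\rm in}+H_{\rm out}-\tfrac12\log\det V+\text{const}.$$
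By Step 1, $c_i\le\log Z+K$. Both entropies are at most $K+\frac12\log\frac1w$. Indeed, $x$ and $z_j$ have second moments at most $K/w$, and by Step 2 the remaining coordinates have bounded conditional covariance. Thus
$$\tfrac12\log\det V-2\log\tfrac1w\le\log\eta+K+\tfrac12\langle l_ix\rangle_{\rm in}.\tag{15}$$

*Step 5: the contradiction.* The last term of (15) is at most $K/\sqrt w$, and $V\succeq I/2$. So $w\to0$, and eventually some $i$ has $g_i\ge Z/10$. By (14) and (10) this $g_i$ is bounded, so $Z\le K$. Every $Z_i\ge g_i\ge1/K$, so (14) now bounds all $v_i$ and $m_i$.

Within state $i$, the rare branch has mass $O(w)$, first moment $O(\sqrt w)$, and some unnormalized second moment $\rho_i$. By (9),
$$m_i=\frac{l_i}{3-k_i}+O(\sqrt w),\qquad v_i=\frac1{3-k_i}+\frac{\rho_i}{Z_i}+O(\sqrt w).$$
From Step 1, $|(3-k)m-l|=|3m-\sqrt2\tanh\theta|\ge|\theta|/\sqrt2$. Hence $\theta_i$ and $l_i$ are $O(\sqrt w)$, and the last term of (15) is bounded.

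If $\rho_i\to0$ along a subsequence, then $1/u_i=1/v_i+k_i\to3$. This gives $k_i\to6/5$, contradicting (11). So all $\rho_i$ are bounded below, and $x\mathbf e_i$ has second-moment matrix at least $I/(Kw)$ under "in". Its covariance differs from this matrix by a term of rank one.

Since $V\succeq\frac19\Sigma\operatorname{Cov}(x\mathbf e_i)\Sigma$, (12) shows that $V$ has four eigenvalues at least $1/(Kw)$, and a fifth at least $\frac12$. The left side of (15) is therefore bounded below, while the right side tends to $-\infty$. ∎

## 5 DISCUSSION AND CONCLUSIONS

For switching linear dynamical systems, the guarantee of Heskes and Zoeter (2002) has been strengthened and corrected. The global infimum can be approximated for every model, with an explicit bound on the work. Convergence to a fixed point holds for almost every model, and the limit is then the global minimizer. No algorithm can converge to a fixed point for every model.

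The exponent in Section 3.2 grows with the number of statistics per slice. The recursion thus shows what can be guaranteed, and is not a practical rival to sampling or quadrature. The onset and rate of the geometric phase depend on the model, and we have not bounded them. As in earlier double-loop analyses, inner loops are taken to be exact. We do not know whether fixed points always exist for $N=2,3,4$.

Heskes and Zoeter also asked about networks with both loops and projections. Our treatment of arbitrary sweeps uses the chain, but for parallel updates with a common step size, stability implies minimality on any factor graph.

To see this, let variable $i$ lie in $d_i$ factors, and let $E$ copy its moments to each of them. In the notation of Section 3.5, $\nabla^2F=E^\top\mathcal C^{-1}E-\operatorname{diag}(d_i-1)$, and the undamped Jacobian is $(\mathcal C-I)(EE^\top-I)$. Replace $\mathcal C$ in the Hessian by $\mathcal C_\tau=I+\tau(\mathcal C-I)$. At $\tau=0$ the result is $I$. If it is not positive definite at $\tau=1$, it has a null vector $v$ at some $\tau\in(0,1]$. Then $s=(I-\mathcal C_\tau^{-1})Ev$ satisfies $E^\top s=v$ and is an eigenvector of the Jacobian with eigenvalue $1/\tau\ge1$. No common damping makes such a fixed point linearly stable.

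## References

Heskes, T. (2003). Stable fixed points of loopy belief propagation are local minima of the Bethe free energy. *NIPS 15*.

Heskes, T. and Zoeter, O. (2002). Expectation propagation for approximate inference in dynamic Bayesian networks. *UAI*. arXiv:1301.0572.

Lerner, U. and Parr, R. (2001). Inference in hybrid networks: theoretical limits and practical algorithms. *UAI*.

Minka, T. (2001). Expectation propagation for approximate Bayesian inference. *UAI*. arXiv:1301.2294.

Opper, M. and Winther, O. (2005). Expectation consistent approximate inference. *Journal of Machine Learning Research*, 6.

Seeger, M. and Nickisch, H. (2011). Fast convergent algorithms for expectation propagation approximate Bayesian inference. *AISTATS*. arXiv:1012.3584.

Wainwright, M. and Jordan, M. (2008). Graphical models, exponential families, and variational inference. *Foundations and Trends in Machine Learning*, 1.

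Watanabe, Y. and Fukumizu, K. (2011). Loopy belief propagation, Bethe free energy and graph zeta function. arXiv:1103.0605.

Weller, A. and Jebara, T. (2014). Approximating the Bethe partition function. *UAI*. arXiv:1401.0044.

Yedidia, J., Freeman, W., and Weiss, Y. (2005). Constructing free-energy approximations and generalized belief propagation algorithms. *IEEE Transactions on Information Theory*, 51.
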